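\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Cond}{Cond}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\dist}{dist}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}

\title{Lower bounds and optimal orderings for the conditioning of the Newton formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well conditioned the Newton interpolation formula can be when both the order of the nodes and the scaling of the basis are free. For any $n+1$ distinct nodes in an interval, in any order, its condition number is at least $n^{1.001}/41$. A bound $cn^{1+\delta}$ holds at every point outside a set of relative measure $\varepsilon$, with $c,\delta>0$ depending only on $\varepsilon$. The exact exponent is not determined. In the opposite direction, nodes which satisfy a separation condition and have an exponentially large Lebesgue constant can be ordered so that the Newton formula is as well conditioned as the Lagrange formula, up to a constant factor. For equidistant nodes, the least possible quotient of the two condition numbers is $1+\sqrt{2/(\pi n)}+O(1/n)$, and the quotient tends to $1$ for every Leja ordering.
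\end{abstract}

\section{Introduction}
\label{intro}
The stability of the Newton formula depends on the scaling of the basis, on the order of the nodes and on their location. Carnicer, Khiar and Pe\~na \cite{CKPlength} analyzed the scaling for equidistant nodes in increasing order. They proved that a Skeel condition number equal to $3^n$ limits what any scaling can achieve, and that this rate is reached on intervals of length 3. This paper considers the limits that remain when the order and the nodes can also be chosen. We use the condition number $\C$ introduced in \cite{CKPjat}, which corresponds to the best scaling. It is never smaller than the Lebesgue constant $\Lambda$, the condition number of the Lagrange formula.

Several orderings have been analyzed. For equidistant nodes, $\C=3^n$ in increasing order \cite{CKPjat}, central orderings are better \cite{CKPcentral}, and the inverse central ordering gives $\C\le7\cdot2^n$ \cite{CKPinverse}. This last bound exceeds $\Lambda$ by a factor of order $n\log n$. Monotone orderings always lead to exponential growth, both on an interval \cite{Camargo} and on the unit circle \cite{DNP}. Leja points were proposed by Reichel \cite{Reichel}, and special sequences of this type give $\C=O(n^5\log n)$ on an interval \cite{Dinh} and $\C=O(n^3)$ on the circle \cite{Phan}. Polynomial bounds for $\C/\Lambda$ under suitable orderings can be derived from the methods of Andrievskii and Nazarov \cite{AN} and of Shah and Urschel \cite{SU}. As for lower bounds valid for all orderings, $\C>n^c$ with some $c\in(0,1)$ was deduced in \cite{Phan}, for the circle, from a theorem of Beck \cite{Beck}.

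Our main result is that $\C\ge n^{1.001}/41$ for all nodes in an interval and all orderings. Expansions in Chebyshev polynomials achieve linear growth, so the additional power of $n$ is a cost of the product form of the Newton basis. This cost is paid at most points: outside a set of relative measure $\varepsilon$, the pointwise condition number is at least $c(\varepsilon)n^{1+\delta(\varepsilon)}$. These statements are counterparts for the Newton formula of the logarithmic bounds of Faber and of Erd\H os and V\'ertesi \cite{EV} for the Lagrange formula. On the circle, we show that the least value of $\C$ lies between constant multiples of $n^{1.001}$ and $n^{1.772}$. We do not find the exact exponent in either setting.

For ill-conditioned nodes we remove the polynomial loss. If the nodes satisfy a H\"older separation condition and $\Lambda$ grows exponentially, then $\C/\Lambda$ is bounded for a suitable ordering. Consider, in particular, the images of equidistant points under a fixed increasing bijection onto the interval, with H\"older continuous inverse. Among these families, the Chebyshev extreme points are the only one for which the Newton formula cannot be brought within a constant factor of the Lagrange formula. For equidistant nodes we obtain the first two terms of the optimal value of $\C/\Lambda$.

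Section \ref{sec:2} contains the notation and three auxiliary results. The lower bounds are proved in Section \ref{sec:3}. Section \ref{sec:4} deals with separated nodes. In Section \ref{sec:5} we return to equidistant nodes, and consider both the Skeel condition number and $\C$ over all orderings.

\section{Basic notations and auxiliary results}
\label{sec:2}
Let $x_0,\dots,x_n$, $n\ge1$, be distinct nodes in $[a,b]$, in any order. The Newton formula for the interpolant of $f$ is $\sum_{k=0}^nd_kf\,\omega_k$, where
$$
\omega_k(x):=\prod_{j<k}(x-x_j),\qquad d_kf:=\sum_{j=0}^k\frac{f(x_j)}{\omega_{k+1}'(x_j)}.
$$
The norm of $d_k$ on $C[a,b]$ is $\|d_k\|=\sum_{j\le k}|\omega_{k+1}'(x_j)|^{-1}$. Following \cite{CKPjat}, we define
$$
b_k(x):=\|d_k\|\,|\omega_k(x)|,\qquad \cond(x):=\sum_{k=0}^nb_k(x),\qquad \C:=\max_{x\in[a,b]}\cond(x).
$$
We denote by $\C^*$ the minimum of $\C$ over all orderings of the given nodes. If $l_y$ is the Lagrange fundamental polynomial of the node $y$, then $\lambda:=\sum_y|l_y|$ is the Lebesgue function and $\Lambda:=\max_{[a,b]}\lambda$. The functions $b_k$, $\cond$ and $\lambda$ are invariant under affine changes of variable, and so we take $[a,b]=[-1,1]$.

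If the basis is rescaled to $s_k\omega_k$, $s_k>0$, then the product of the $\infty$-norms of the maps from data to coefficients and from coefficients to the interpolant is
$$
\max_k\frac{\|d_k\|}{s_k}\cdot\max_x\sum_{k=0}^ns_k|\omega_k(x)|\ \ge\ \C,
$$
with equality for $s_k=\|d_k\|$. A change of the interval length is the case $s_k=s^k$. Hence a lower bound for $\C$ applies to every length and every scaling.

Let $L:=(\omega_j(x_i))_{0\le i,j\le n}$ be the collocation matrix. The Skeel condition number of its inverse satisfies
\begin{equation}\label{skeel}
\Cond(L^{-1}):=\|\,|L|\,|L^{-1}|\,\|_\infty=\max_i\cond(x_i)\le\kappa_\infty(LD)
\end{equation}
for every nonsingular diagonal matrix $D$, where $\kappa_\infty(A):=\|A\|_\infty\|A^{-1}\|_\infty$. Expanding each of the Lagrange and Newton bases in terms of the other gives (cf. \cite{CKPjat})
\begin{equation}\label{compare}
\lambda(x)\le\cond(x)\le\Cond(L^{-1})\,\lambda(x).
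\end{equation}

The nodes are in a \emph{Leja ordering} if $|\omega_k(x_k)|\ge|\omega_k(x_i)|$ for all $i\ge k$. The first lemma adapts to finite sets, with a crude exponent, the argument of Andrievskii and Nazarov \cite{AN}.

\begin{lemma}\label{leja}
Let $\rho$ be the quotient of the largest and the smallest distance between two nodes. For a Leja ordering,
$$
|\omega_{k+1}'(x_k)|\le\rho^6|\omega_{k+1}'(x_j)|,\quad 0\le j\le k\le n,
$$
and $\Cond(L^{-1})\le(n+1)^2\rho^6$.
\end{lemma}
\begin{proof}
We may assume that $j<k$ and $x_j=0<x_k$. For $j<i\le k$, let
$$
f_i(x):=\log|\omega_i(x)|-\sum_{j<l<i}\log|x_l|.
$$
Let $p_i$ be the least positive node and $-q_i$ the greatest negative node among $x_i,\dots,x_k$. Let $\pi_i$ be the probability measure on $\{-q_i,p_i\}$ with mean zero. If there is no such negative node, we put $q_i=\infty$ and let $\pi_i$ be the unit mass at $p_i$. Define $G_i:=\int f_i\,d\pi_i$.

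For $j<i<k$, the measure $\pi_i$ is obtained from $\pi_{i+1}$ by moving some mass, possibly none, to $x_i$, where $f_i$ attains its maximum over the nodes. Since $f_{i+1}(x)=f_i(x)+\log|1-x/x_i|$, Jensen's inequality gives
$$
G_{i+1}\le G_i+\log J_i,\qquad J_i:=\int|1-x/x_i|\,d\pi_{i+1}(x).
$$
If $x_i\notin(-q_{i+1},p_{i+1})$, then $J_i\le1$. If $0<x_i<p_{i+1}$ and $t:=p_{i+1}/p_i$, then $J_i\le1+2(t-1)\le t^2$. In the same way, $J_i\le(q_{i+1}/q_i)^2$ if $-\infty<-q_{i+1}<x_i<0$. The remaining case, $q_{i+1}=\infty$ and $x_i<0$, occurs at most once, and then $J_i\le\rho$. Thus $\prod_iJ_i\le\rho^5$. By the Leja property, $e^{G_{j+1}}\le|\omega_j(0)|\max_i|x_i|$. Therefore
$$
\frac{|\omega_{k+1}'(x_k)|}{|\omega_{k+1}'(0)|}=\frac{e^{G_k}}{|\omega_j(0)|\,x_k}\le\rho^6 .
$$
Since $|\omega_k(x_i)|\le|\omega_k(x_k)|=|\omega'_{k+1}(x_k)|$, we get $b_k(x_i)\le(k+1)\rho^6$ for all $i$, and the last assertion follows from (\ref{skeel}).
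\end{proof}

Let $m$ be the normalized Lebesgue measure in the angle $\theta\in[0,2\pi)$. We also write $m$ for its image under $x=\cos\theta$, the arcsine measure. The next lemma is a classical form of Kolmogorov's weak type inequality.

\begin{lemma}\label{kolmogorov}
Let $H$ be analytic in the unit disk, with $\operatorname{Re}H>0$ and $H(0)$ real. For $u>0$, its boundary values satisfy
$$
m\{|H|\ge u\}\le\frac{2H(0)}{u},\qquad m\{|H|\le u\}\le\frac{2u}{H(0)}.
$$
\end{lemma}
\begin{proof}
The function $\operatorname{Re}(H/(H+u))$ is harmonic, bounded and positive, and it is at least $1/2$ where $|H|\ge u$. The mean value property gives the first inequality. The second one is the first one applied to $1/H$.
\end{proof}

We shall also need that the terms $b_k$ are seldom small. We write $\log^-t:=\max\{0,-\log t\}$.

\begin{lemma}\label{terms}
For all nodes in $[-1,1]$, all orderings and all $k$,
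$$
\int\log b_k\,dm\ge-\log2,\qquad \int_{-1}^1\log^-b_k\,dx\le8,\qquad\int\log^-b_k\,dm\le4 .
$$
\end{lemma}
\begin{proof}
Applying $d_k$ to the Chebyshev polynomial of degree $k$, we get $\|d_k\|\ge2^{k-1}$. Since $\int\log|\omega_k|\,dm=-k\log2$, the first inequality follows.

Boole's identity (see \cite{Loomis}) states that, for positive $w_j$ and $t$, the set of real $x$ with $|\sum_jw_j/(x-x_j)|>t$ has length $2\sum_jw_j/t$. We apply it separately to the positive and to the negative terms of the partial fraction expansion of $1/\omega_{k+1}$. It follows that $\{1/|\omega_{k+1}|>t\}$ has length at most $4\|d_k\|/t$. Since $|\omega_{k+1}|\le2|\omega_k|$ on $[-1,1]$, the set $\{b_k<s\}$ has length at most $8s$.

Among the subsets of $[-1,1]$ of length $\ell$, the largest arcsine measure is $\frac2\pi\arccos(1-\ell/2)\le\sqrt{\ell/2}$. Hence $m\{b_k<s\}\le2\sqrt s$. It remains to put $s=e^{-u}$ in both estimates and integrate over $u>0$.
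\end{proof}

\section{A superlinear lower bound for all nodes and orderings}
\label{sec:3}
Lemma \ref{terms} and the inequality between the arithmetic and geometric means give $\C\ge(n+1)/2$. In this section we show that this inequality loses a fixed factor at each of about $\log n$ scales of the index $k$. Adding one contribution per scale is a familiar principle in the theory of irregularities of distribution (cf. \cite{Schmidt,Wagner,Beck}). Here the contributions come from comparing sums of the $b_k$ over two distant blocks of indices.

We treat the interval and the circle together. Given real numbers $\alpha_j,\alpha_j'$, let
$$
t_k(\theta):=\prod_{j<k}4\sin\frac{\theta-\alpha_j}2\,\sin\frac{\theta-\alpha'_j}2 .
$$
Each factor is a real trigonometric polynomial of degree one, whose modulus is $|e^{i\theta}-e^{i\alpha_j}|\,|e^{i\theta}-e^{i\alpha_j'}|$. Let $a_k$ be arbitrary positive numbers. For a block $I$ of consecutive indices we define
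\begin{equation}\label{gamma}
S_I:=\sum_{k\in I}a_k|t_k|,\qquad \Gamma_I:=\log\frac{S_I}{|I|}-\frac1{|I|}\sum_{k\in I}\log(a_k|t_k|)\ \ge0 .
\end{equation}
For a finite positive measure $\nu$ on the closed unit disk, let
$$
U_\nu(\theta):=\int\log|1-\bar\zeta e^{i\theta}|\,d\nu(\zeta).
$$

\begin{lemma}\label{repr}
Let $I$ be a block of $T$ indices, let $N\ge1$ and let $v:=\log(S_{I+N}/S_I)$. Then, almost everywhere,
$$
v=\text{\rm constant}+U_\sigma+U_{\nu_2}-U_{\nu_1},
$$
where $\sigma$ is a sum of $2N$ unit masses on the unit circle, and $\nu_1,\nu_2$ are positive measures on the closed unit disk, each of mass at most $2T$.
\end{lemma}
\begin{proof}
Let $k_0$ be the first index of $I$ and let $\phi:=\log(S_I/|t_{k_0}|)$, a bounded function. Take independent standard Cauchy random variables $\xi_k$ and put
$$
F:=\sum_{k\in I}\xi_ka_k\,t_k/t_{k_0}.
$$
By the stability of the Cauchy law, $F(\theta)$ is distributed as $e^{\phi(\theta)}\xi_{k_0}$. Since $\log|\xi_{k_0}|$ is integrable and has mean zero, $\E\log|F(\theta)|=\phi(\theta)$.

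Now $F$ is a trigonometric polynomial of degree less than $T$. Factoring it and reflecting its exterior zeros in the circle, we get
$$
\log|F(\theta)|=\int\log|F|\,dm+\sum_\zeta\log|1-\bar\zeta e^{i\theta}|,
$$
with at most $2T$ points $\zeta$ in the closed disk. Taking expectations gives $\phi=\text{constant}+U_{\nu_1}$. The same argument for the block $I+N$ gives $\nu_2$. Finally, $\log|t_{k_0+N}/t_{k_0}|=U_\sigma$.
\end{proof}

If $N$ is large compared with $T$, the measures $\nu_1,\nu_2$ are too small to cancel the oscillation produced by $\sigma$. We prove this in two forms. The first one uses a smoothed indicator function, as in proofs of the Erd\H os--Tur\'an inequality (cf. \cite{Ganelius}).

\begin{lemma}\label{onescale}
Let $v$ be as in Lemma \ref{repr}.
\begin{itemize}
\item[(a)] If $N\ge7T$, then $\int|v|\,dm\ge0.19$.
\item[(b)] If $N=R^5T$ for an integer $R\ge2$, then $m\{|v|\le R^{-5}/2\}\le7/R$.
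\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $h:=\pi/(8N)$ and $\eta:=h/\sqrt3$. Let $W$ be the union of the arcs of length $2h$ centered at the atoms of $\sigma$. Let $w$ be the harmonic extension of its indicator function $1_W$, and put $\Psi(z):=w(e^{-\eta}z)$. Then $0\le\Psi\le1$ on the closed disk and $\Psi(0)=m(W)\le1/4$.

On the circle, $\Psi$ is the convolution on $\mathbb R$ of the periodic function $1_W$ with $P_\eta(\theta):=\eta/(\pi(\theta^2+\eta^2))$. So $\Psi\ge\frac2\pi\arctan\sqrt3=\frac23$ at the atoms of $\sigma$. The radial derivative of $\Psi$ on the circle is $\psi=-(\partial_\eta P_\eta)*1_W$. The positive and negative parts of $\partial_\eta P_\eta$ both have integral $1/(\pi\eta)$, and hence $|\psi|\le1/(\pi\eta)$.

Comparing Fourier series, we have $\int\psi\,dm=0$ and
$$
-2\int\log|1-\bar\zeta e^{i\theta}|\,\psi(\theta)\,dm=\Psi(\zeta)-\Psi(0),\qquad|\zeta|\le1 .
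$$
Therefore
\begin{align*}
-2\int v\psi\,dm&=\int(\Psi-\Psi(0))\,d(\sigma+\nu_2-\nu_1)\\
&\ge2N\Big(\frac23-\frac14\Big)-2T\Psi(0)-2T(1-\Psi(0))\ge2N\,\frac{23}{84}.
\end{align*}
It follows that $\int|v|\,dm\ge\frac{23}{84}\pi\eta N=\frac{23}{84}\cdot\frac{\pi^2}{8\sqrt3}>0.19$.

(b) For $0<h<2\pi$, write $\Delta_hf(\theta):=f(\theta+h)-f(\theta)$. Given a nonzero positive measure $\nu$ on the closed disk, consider for $|z|<1$
$$
H_\nu(z):=\frac12\int\!\!\int_0^h\frac{1+\bar\zeta ze^{is}}{1-\bar\zeta ze^{is}}\,ds\,d\nu(\zeta)
=\int\Big(\frac h2+i\log\frac{1-\bar\zeta ze^{ih}}{1-\bar\zeta z}\Big)d\nu(\zeta).
$$
This function has positive real part, and $H_\nu(0)$ is $h/2$ times the mass of $\nu$. As $r\to1$, the functions $\int\log|1-\bar\zeta re^{i\theta}|\,d\nu(\zeta)$ converge to $U_\nu$ in $L^1(m)$. So $\operatorname{Im}H_\nu$ has boundary values $\Delta_hU_\nu$. By Lemma \ref{kolmogorov},
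$$
m\{|\Delta_hU_{\nu_j}|\ge u\}\le2Th/u,\qquad j=1,2.
$$
The boundary value $H_\sigma(e^{i\theta})$ is purely imaginary unless the arc $[\theta,\theta+h]$ contains an atom of $\sigma$, which happens on a set of measure at most $Nh$. Since $H_\sigma(0)=Nh$, Lemma \ref{kolmogorov} also gives
$$
m\{|\Delta_hU_\sigma|\le3u\}\le Nh+6u/(Nh).
$$
Taking $u:=R^{-5}$, we deduce that, whenever $R^{-3}\le Nh\le R^{-2}$,
$$
m\{|\Delta_hv|\le u\}\le Nh+\frac{6u}{Nh}+\frac{4Th}{u}\le\frac{11}{R^2}.
$$
Let $Z:=\{|v|\le u/2\}$ and consider its translates by $j/(R^3N)$, $j=0,\dots,R-1$. By the last inequality, any two of them intersect in a set of measure at most $11/R^2$. Thus $1\ge R\,m(Z)-\binom R2\,11/R^2$, and so $m(Z)\le7/R$.
\end{proof}

The following result adds up the contributions of all scales.

\begin{proposition}\label{means}
Let $I$ be a block of $M$ indices.
\begin{itemize}
\item[(a)] If $M$ is a power of $20$, then $\int\Gamma_I\,dm\ge10^{-3}\log M$.
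\item[(b)] For each $\varepsilon\in(0,1)$ there exist an integer $K\ge2$ and $\delta>0$, depending only on $\varepsilon$, such that
$$
\int_E\Gamma_I\,dm\ge\delta\,m(E)\log M
$$
whenever $M$ is a power of $K$ and $m(E)\ge\varepsilon$.
\end{itemize}
\end{proposition}
\begin{proof}
For $M=1$ there is nothing to prove. Otherwise, split $I$ into $K$ consecutive blocks $I_1,\dots,I_K$ of equal length, and write $S_i:=S_{I_i}$. By (\ref{gamma}),
\begin{equation}\label{recursion}
\Gamma_I=\frac1K\sum_{i=1}^K\Gamma_{I_i}+g,\qquad g:=\log\Big(\frac1K\sum_{i=1}^KS_i\Big)-\frac1K\sum_{i=1}^K\log S_i .
\end{equation}
Replacing both $S_i$ and $S_{K+1-i}$ by their arithmetic mean does not change $\sum_iS_i$. Applying the concavity of the logarithm after these replacements, we obtain
\begin{equation}\label{pairs}
g\ge\frac2K\sum_{i\le K/2}\log\cosh\Big(\frac12\log\frac{S_{K+1-i}}{S_i}\Big).
\end{equation}

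(a) Let $K=20$. Lemma \ref{onescale}(a) applies to the pairs with $i=1,\dots,7$. Since $\log\cosh$ is even and convex,
$$
\int g\,dm\ge\frac{14}{20}\log\cosh(0.095)>0.003>10^{-3}\log20 .
$$
The result follows from (\ref{recursion}) by induction.

(b) Let $R:=\lceil14/\varepsilon\rceil$ and $K:=R^5+1$. By Lemma \ref{onescale}(b) and the term $i=1$ of (\ref{pairs}), we have $g\ge\frac2K\log\cosh(R^{-5}/4)$ outside a set of measure at most $\varepsilon/2\le m(E)/2$. Since $g\ge0$, induction gives the result with
$$
\delta:=\frac{\log\cosh(R^{-5}/4)}{K\log K}.
$$
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $x_0,\dots,x_n$ be distinct nodes in $[-1,1]$, in any order.
\begin{itemize}
\item[(a)] We have
$$
\C\ \ge\ \exp\int\log\cond\,dm\ \ge\ \frac{n^{1.001}}{41}.
$$
\item[(b)] For each $\varepsilon\in(0,1)$ there exist $c,\delta>0$, depending only on $\varepsilon$, such that $\cond(x)\ge cn^{1+\delta}$ for all $x\in[-1,1]$ outside a set of length at most $\varepsilon$.
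\end{itemize}
\end{theorem}
\begin{proof}
Take $\alpha_j=-\alpha_j'=\arccos x_j$ and $a_k=2^{-k}\|d_k\|$. Then $a_k|t_k(\theta)|=b_k(\cos\theta)$. For $I=\{0,\dots,M-1\}$ with $M\le n+1$, we have
\begin{equation}\label{split}
\log\cond\ \ge\ \log M+\Gamma_I+\frac1M\sum_{k\in I}\log b_k .
\end{equation}

(a) Let $M$ be the largest power of $20$ not exceeding $n+1$. Integrating (\ref{split}) and using Proposition \ref{means}(a) and Lemma \ref{terms}, we get
$$
\exp\int\log\cond\,dm\ge\frac12M^{1.001}\ge\frac12\Big(\frac n{20}\Big)^{1.001}\ge\frac{n^{1.001}}{41}.
$$

(b) Take $K$ and $\delta$ from Proposition \ref{means}(b) for the value $\varepsilon/\pi$. Let $M$ be the largest power of $K$ not exceeding $n+1$, and put $c:=e^{-4\pi/\varepsilon}K^{-1-\delta}$. Suppose that $E:=\{\cond<cn^{1+\delta}\}$ has length greater than $\varepsilon$. Then $m(E)\ge\varepsilon/\pi$. By (\ref{split}) and Lemma \ref{terms},
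$$
\frac1{m(E)}\int_E\log\cond\,dm\ge(1+\delta)\log M-\frac{4\pi}\varepsilon\ge\log(cn^{1+\delta}),
$$
which contradicts the definition of $E$.
\end{proof}

\begin{remark}
The theorem does not extend to all bases containing one polynomial of each degree. If we interpolate at the zeros of the Chebyshev polynomial $T_{n+1}$ and use the basis $T_0,\dots,T_n$, then, by discrete orthogonality, each coefficient functional has norm at most $2$. The corresponding condition number is at most $2(n+1)$.
\end{remark}

For nodes $z_j$ on the unit circle, $\C$ is defined in the same way, with the maximum taken over $|z|\le1$. The next theorem improves both bounds of \cite{Phan} mentioned in the introduction.

\begin{theorem}\label{circle}
For any distinct nodes $z_0,\dots,z_n$ on the unit circle,
$$
\C\ \ge\ \max_{|z|=1}\sum_{k=0}^n|\omega_k(z)|\ \ge\ \frac{n^{1.001}}{21}.
$$
There exists a sequence on the circle whose first $n+1$ terms satisfy $\C\le4n^{1.772}$ for all $n\ge1$.
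\end{theorem}
\begin{proof}
Applying $d_k$ to $z^k$ gives $\|d_k\|\ge1$. Let $e^{i\alpha_j},e^{i\alpha_j'}$ be the two square roots of $z_j$ and let $a_k=1$. Then $|t_k(\theta)|=|\omega_k(e^{2i\theta})|$ and $\int\log|t_k|\,dm=0$. The lower bound follows as in Theorem \ref{main}(a).

For the upper bound we use the binary Leja sequence: $z_0=1$, $z_{2k}^2=z_k$ and $z_{2k+1}=-z_{2k}$. Then
$$
\omega_{2k}(z)=\omega_k(z^2),\qquad\omega_{2k+1}(z)=(z-z_{2k})\,\omega_k(z^2).
$$
Let $e_k:=\sum_{j\le k}|\omega'_{k+1}(z_j)|^{-2}$. The chain rule gives $e_{2k+1}=e_k/2$. Since $|z-w|^2+|z+w|^2=4$ for $z,w$ on the circle, we also have
$$
e_{2k}=\sum_{j\le2k+1}\frac{|z_j-z_{2k+1}|^2}{|\omega'_{2k+2}(z_j)|^2}=e_k .
$$
By induction, $\sum_{k<2^s}\sqrt{e_k}\,|\omega_k(z)|\le(1+\sqrt2)^s$ for $|z|\le1$. Choose $s$ with $n<2^s\le2n$. Since $\|d_k\|\le\sqrt{2^se_k}$ for $k\le n$, we get $\C\le(2+\sqrt2)^s\le4n^{1.772}$.
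\end{proof}

Erd\H os asked about the growth of $M_k:=\max_{|z|=1}|\omega_k(z)|$ for sequences on the circle. Wagner \cite{Wagner} proved that $M_k$ is unbounded, and Beck \cite{Beck} that $\max_{k\le n}M_k>n^c$. As far as we know, a proof of $\sum_{k\le n}M_k>n^{1+c}$, with a better exponent than ours, was announced by Korsky in 2026 (see \cite{Bloom}), and we claim no priority for that consequence. In Theorem \ref{circle} all the terms are evaluated at the same point, as the Newton formula requires.

\section{Orderings for separated nodes}
\label{sec:4}
Let $c,\beta>0$. We say that a set $X$ of $n+1$ nodes in $[-1,1]$ is \emph{$(c,\beta)$-separated} if any $i+1$ of its points span an interval of length at least $c(i/n)^\beta$, for $i=1,\dots,n$. In particular, the distance between two nodes is at least $s:=cn^{-\beta}$, and $\rho\le2/s$. Equidistant nodes and Chebyshev points satisfy this condition with constants independent of $n$.

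We shall choose the last nodes of the ordering so that their removal reduces the Lebesgue constant quickly. Let us write
$$
\omega:=\omega_{n+1},\qquad y_i:=x_{n+1-i},\qquad r_i(x):=(x-y_1)\cdots(x-y_i),\qquad r_0:=1,
$$
and let $\lambda_k$ be the Lebesgue function of $x_0,\dots,x_k$. Since $\omega_{n+1-i}=\omega/r_i$, we have for $x\notin X$
\begin{equation}\label{last}
\begin{aligned}
b_{n-i}(x)&=\sum_{y\in X}|l_y(x)|\,\frac{|x-y|}{|x-y_{i+1}|}\,\frac{|r_i(y)|}{|r_i(x)|},\\
\lambda_{n-i}(x)&=\sum_{y\in X}|l_y(x)|\,\frac{|r_i(y)|}{|r_i(x)|}.
\end{aligned}
\end{equation}
If $x_0,\dots,x_{n-p}$ are in a Leja ordering, then (\ref{compare}) and Lemma \ref{leja}, applied to these nodes, give
\begin{equation}\label{tail}
\cond(x)\le\sum_{i=0}^{p-1}b_{n-i}(x)+(n+1)^2\rho^6\lambda_{n-p}(x).
\end{equation}

A sequence of node sets with $n\to\infty$ has \emph{limit distribution} $\mu$ if the normalized counting measures converge weakly to $\mu$. We then define
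$$
V(x):=\int\log|x-y|\,d\mu(y),\qquad x\in[-1,1],
$$
and denote by $Z_-$ and $Z_+$ the sets where $V$ attains its minimum and its maximum. Let $\omega^\sharp(x)$ be the product of the distances from $x$ to all the nodes except a nearest one. Thus $\omega^\sharp(y)=|\omega'(y)|$ for $y\in X$.

\begin{lemma}\label{potential}
Consider a sequence of $(c,\beta)$-separated sets with limit distribution $\mu$.
\begin{itemize}
\item[(a)] $V$ is continuous, $\frac1n\log\omega^\sharp\to V$ uniformly, and $Z_-\subset\operatorname{supp}\mu$.
\item[(b)] $\frac1n\log\Lambda\to\max V-\min V$.
\item[(c)] Let $W_\pm$ be neighborhoods of $Z_\pm$ in $[-1,1]$. There exists $\gamma>0$ such that, for large $n$, every ordering, every $x\notin X$ and every $i\le\log^2n$, the terms with $(x,y)\notin W_+\times W_-$ contribute at most $e^{-\gamma n}\Lambda$ to each sum in (\ref{last}).
\end{itemize}
\end{lemma}
\begin{proof}
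(a) The $(i+1)$-th nearest node to $x$ is at distance at least $\frac c2(i/n)^\beta$. So, replacing each distance $d$ by $\max\{d,\eta\}$ changes $\frac1n\log\omega^\sharp(x)$ by at most
$$
\int_0^1\max\Big\{0,\log\frac{2\eta}{ct^\beta}\Big\}\,dt ,
$$
which tends to $0$ with $\eta$. For fixed $\eta$, the modified functions converge uniformly to the continuous function $\int\log\max\{|x-y|,\eta\}\,d\mu(y)$. Hence these continuous functions converge uniformly as $\eta\to0$, and their limit is $V$ by monotone convergence. This proves the first two claims. The function $V$ is strictly concave on each gap of the support, and it increases strictly with the distance to the convex hull of the support. This proves the third.

(b) We have
$$
\frac{\dist(x,X)}2\,\frac{\omega^\sharp(x)}{\omega^\sharp(y)}\le|l_y(x)|\le\frac{\omega^\sharp(x)}{\omega^\sharp(y)}.
$$
Every closed interval of length $s$ contains a point with $\dist(x,X)\ge s/2$, and there are nodes tending to $Z_-$. So (b) follows from (a).

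(c) Each nonzero term has the form $|r_i(y)|\,|\omega(x)|/(\omega^\sharp(y)|r(x)|)$, where $r$ is a monic divisor of $\omega$ of degree $i+1$. At most one node is at distance less than $s/2$ from $x$, and so $|\omega(x)/r(x)|\le(2/s)^i\omega^\sharp(x)$. The term is therefore at most
$$
(4/s)^i\,\omega^\sharp(x)/\omega^\sharp(y)=\exp\big(n(V(x)-V(y))+o(n)\big).
$$
The supremum of $V(x)-V(y)$ outside $W_+\times W_-$ is less than $\max V-\min V$, and (b) gives the result.
\end{proof}

\begin{theorem}\label{bounded}
For all $c,\beta,\tau>0$ there exists a constant $A$ such that every $(c,\beta)$-separated set of $n+1$ nodes with $\Lambda\ge e^{\tau n}$ satisfies
$$
\Lambda\le\C^*\le A\Lambda .
$$
\end{theorem}
\begin{proof}
The first inequality follows from (\ref{compare}). Suppose that $\C^*/\Lambda\to\infty$ along a sequence of such sets. By (\ref{compare}) and Lemma \ref{leja}, $n\to\infty$. Passing to a subsequence, we may assume that there is a limit distribution. By Lemma \ref{potential}(b), $V$ is not constant, and so $\Delta:=\dist(Z_-,Z_+)>0$.

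We claim that there is a polynomial $Q(x)=(x-u_1)\cdots(x-u_d)$ with zeros in $Z_-$ such that
\begin{equation}\label{fekete}
\max_{Z_-}|Q|\le\tfrac14\min_{Z_+}|Q| .
\end{equation}
If $Z_-$ is finite, we take all its points as zeros. Otherwise, let $d=2k+1$ and let $u_1,\dots,u_d$ be Fekete points of $Z_-$, that is, points maximizing the modulus of the Vandermonde determinant. Their fundamental polynomials are bounded by $1$ on $Z_-$, and so $\max_{Z_-}|Q|\le2|Q'(u_j)|$ for all $j$. For $x\in Z_+$, we interpolate the polynomial $t\mapsto(1-(t-x)^2/4)^k$ at the $u_j$ and evaluate at $t=x$. This gives
$$
1\le\Big(1-\frac{\Delta^2}4\Big)^k\,\frac{2d\,|Q(x)|}{\Delta\max_{Z_-}|Q|},
$$
which proves (\ref{fekete}) for large $k$.

By continuity, there exists $\eta>0$ with the following two properties. The $\eta$-neighborhoods $W_\pm$ of $Z_\pm$ are at a positive distance. Moreover, every $\tilde Q$ obtained by moving each zero of $Q$ by less than $\eta$ satisfies $|\tilde Q(y)|\le\frac12|\tilde Q(x)|$ for $(x,y)\in W_+\times W_-$.

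Let $p:=\lfloor\log^2n\rfloor$. Since $u_j\in\operatorname{supp}\mu$, for large $n$ we can choose distinct nodes $y_1,\dots,y_p$ with $|y_i-u_j|<\eta$ whenever $i\equiv j\pmod d$. We place them last and put the other nodes in a Leja ordering. With $B:=2/\dist(W_-,W_+)\ge1$, we have on $W_+\times W_-$
$$
\frac{|r_i(y)|}{|r_i(x)|}\le B^d\,2^{-\lfloor i/d\rfloor}\quad(i\le p),\qquad\frac{|x-y|}{|x-y_{i+1}|}\le B\quad(i<p).
$$
By (\ref{last}), (\ref{tail}) and Lemma \ref{potential}(c),
$$
\frac{\C}{\Lambda}\le2dB^{d+1}+pe^{-\gamma n}+(n+1)^2\rho^6\big(B^d2^{-\lfloor p/d\rfloor}+e^{-\gamma n}\big)=2dB^{d+1}+o(1).
$$
This is a contradiction.
\end{proof}

When $V$ has only one minimum point, the constant tends to $1$ and no special ordering has to be constructed.

\begin{theorem}\label{lejaoptimal}
Consider a sequence of $(c,\beta)$-separated sets with a limit distribution for which $V$ attains its minimum at a single point. If each set is put in a Leja ordering, then $\C/\Lambda\to1$.
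\end{theorem}
\begin{proof}
Let $Z_-=\{u\}$ and $p:=\lfloor\log^2n\rfloor$. Since $u\in\operatorname{supp}\mu$, we can choose $y\in\{x_0,\dots,x_{n-p}\}$ with $y\to u$. For $i<p$, Lemma \ref{leja} with $k=n-i$ gives
$$
\omega^\sharp(y_{i+1})\le\rho^6\,\frac{|r_i(y_{i+1})|}{|r_i(y)|}\,\omega^\sharp(y)\le\rho^{6+p}\,\omega^\sharp(y).
$$
By Lemma \ref{potential}(a), $V(y_{i+1})\le V(u)+o(1)$ uniformly in $i$. Hence $y_1,\dots,y_p$ tend uniformly to $u$.

Given $\varepsilon\in(0,1)$, choose neighborhoods $W_\pm$ of $Z_\pm$ such that the diameter of $W_-$ is at most $\varepsilon\dist(W_-,W_+)$. For large $n$ we have $y_1,\dots,y_p\in W_-$. Then, on $W_+\times W_-$,
$$
\frac{|r_i(y)|}{|r_i(x)|}\le\varepsilon^i\quad(i\le p),\qquad\frac{|x-y|}{|x-y_{i+1}|}\le1+\varepsilon\quad(i<p).
$$
An initial segment of a Leja ordering is a Leja ordering. So (\ref{last}), (\ref{tail}) and Lemma \ref{potential}(c) give $\limsup\C/\Lambda\le(1+\varepsilon)/(1-\varepsilon)$. Now let $\varepsilon\to0$.
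\end{proof}

Theorems \ref{main} and \ref{bounded} together single out the Chebyshev distribution.

\begin{corollary}\label{dichotomy}
Let $\varphi:[0,1]\to[-1,1]$ be an increasing bijection with H\"older continuous inverse, and consider the nodes $\varphi(j/n)$, $j=0,\dots,n$. If $\varphi(t)=-\cos\pi t$ for all $t$, then $\C^*/(n\Lambda)\to\infty$. For every other $\varphi$, the quotient $\C^*/\Lambda$ is bounded.
\end{corollary}
\begin{proof}
In the first case $\Lambda=O(\log n)$, and Theorem \ref{main}(a) applies. In general, the nodes are $(c,\beta)$-separated for some $c,\beta$, and their limit distribution has distribution function $\varphi^{-1}$. The arcsine measure is the only probability measure on $[-1,1]$ for which $V$ is constant. So, for every other $\varphi$, Lemma \ref{potential}(b) shows that $\Lambda$ grows exponentially, and Theorem \ref{bounded} applies for large $n$.
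\end{proof}

\section{Asymptotic analysis at equidistant nodes}
\label{sec:5}
In this section the nodes are $-1+2j/n$, $j=0,\dots,n$, in some order, so that $\rho=n$. In increasing order, both $\Cond(L^{-1})$ and $\C$ are equal to $3^n$ \cite{CKPlength,CKPjat}. Reordering can make the first number polynomial, but it cannot make it linear.

\begin{theorem}\label{skeelequi}
There exist absolute constants $c,\delta>0$ such that, for equidistant nodes in any order and any nonsingular diagonal matrix $D$,
$$
\kappa_\infty(LD)\ge\Cond(L^{-1})\ge cn^{1+\delta}.
$$
For a Leja ordering, $\Cond(L^{-1})\le(n+1)^8$.
\end{theorem}
\begin{proof}
The last assertion follows from Lemma \ref{leja}. For the lower bound we use (\ref{skeel}), and we may assume that $n$ is large. Take the constants $K$ and $\delta_0$ of Proposition \ref{means}(b) for $\varepsilon=1/8$, and let $M$ be the largest power of $K$ not exceeding $n^{1/3}$. Let $G$ be the set of nodes $x_i$ with $i>n/2$ and $|x_i|\le3/4$, so that $n/4-2\le|G|\le n$. For $y\in G$, let $J_y:=[y-1/n,y+1/n]$.

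Fix a block $I\subset[0,n/2]$ of $M$ indices, and define $\Gamma_I$ by means of the functions $b_k$, as in Theorem \ref{main}. For $k\in I$, the function $\log b_k$ is concave on $J_y$, and so $\log^-b_k(y)$ is at most the mean of $\log^-b_k$ on $J_y$. By Lemma \ref{terms},
\begin{equation}\label{discbase}
\frac1{|G|}\sum_{y\in G}\log^-b_k(y)\le\frac{4n}{|G|}\le20 .
\end{equation}

Let $G_I$ consist of the nodes of $G$ at distance at least $2M/n$ from every $x_j$, $j\in I$. Then $|G_I|\ge|G|-2M^2\ge n/5$. The set $E:=\bigcup_{y\in G_I}J_y$ satisfies $m(E)\ge2/(5\pi)>1/8$, and the density of $m$ is at most $1$ on $E$. Hence $\int_E\Gamma_I\,dx\ge\frac{\delta_0}8\log M$.

Let $k_0$ be the first index of $I$. The function $\Gamma_I$ depends only on the quotients $b_k/b_{k_0}$, $k\in I$. For $y\in G_I$, each of them is a constant times a product of fewer than $M$ distances, which vary on $J_y$ by a relative amount of at most $1/(2M)$. So each quotient stays within a factor $2$ of its value at $y$, and $\Gamma_I\le\Gamma_I(y)+\log4$ on $J_y$. Since $\Gamma_I\ge0$, we obtain
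\begin{equation}\label{discgain}
\frac1{|G|}\sum_{y\in G}\big(\Gamma_I(y)+\log4\big)\ge\frac12\int_E\Gamma_I\,dx\ge\frac{\delta_0}{16}\log M .
\end{equation}
By (\ref{gamma}), (\ref{discbase}), (\ref{discgain}) and Jensen's inequality, the mean of $\sum_{k\in I}b_k$ over $G$ is at least $\frac14e^{-20}M^{1+\delta_0/16}$. We add this estimate over at least $n/(4M)$ disjoint blocks. Since $M\ge n^{1/3}/K$, the result follows with $\delta=\delta_0/48$.
\end{proof}

On the whole interval, the optimal conditioning can be determined up to a relative error $O(1/n)$.

\begin{theorem}\label{equi}
For $n+1$ equidistant nodes,
$$
\frac{\C^*}{\Lambda}=1+\sqrt{\frac2{\pi n}}+O\Big(\frac1n\Big).
$$
The same expansion holds for $\C/\Lambda$ if $18$ nodes nearest to the midpoint are placed last and the other nodes are put in a Leja ordering. For every Leja ordering of the whole set, $\C/\Lambda\to1$.
\end{theorem}
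\begin{proof}
The nodes are $(2,1)$-separated, and
$$
V(x)=\tfrac12(1+x)\log(1+x)+\tfrac12(1-x)\log(1-x)-1 .
$$
So $Z_-=\{0\}$ and $Z_+=\{-1,1\}$, and the last assertion follows from Theorem \ref{lejaoptimal}. We shall use Lemma \ref{potential}(c) with $W_-=\{|y|<1/4\}$ and $W_+=\{|x|>1/2\}$.

Let $Y$ be the mean of $n$ independent random signs. The numbers $1/|\omega'(y)|$ are proportional to binomial coefficients, and so $1/|\omega'(y)|=\|d_n\|\,\mathbb P(Y=y)$. Let $\Phi(x):=\|d_n\|\,|\omega(x)|$, an even function, and let $\Phi^*$ be its maximum on $[-1,1]$. Then
\begin{equation}\label{prob}
\lambda(x)=\Phi(x)\,\E\frac1{|x-Y|},\qquad b_{n-i}(x)=\Phi(x)\,\frac{\E|r_i(Y)|}{|r_{i+1}(x)|}.
\end{equation}
Recall that $\E|Y|^i=O(n^{-i/2})$ for fixed $i$, and that
\begin{equation}\label{absmean}
\E|Y|=2^{1-n}\binom{n-1}{\lfloor(n-1)/2\rfloor}=\sqrt{\frac2{\pi n}}+O(n^{-3/2}).
\end{equation}

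With $h=2/n$ we have $\Phi(x-h)=\Phi(x)(1+h-x)/(1+x)$. For $n\ge8$, the last factor is at most $1$ on $[h,1]$ and at most $1/2$ on $[1/2,1]$. Iterating, we get
\begin{equation}\label{decay}
\Phi(x)\le2^{1-n(1-|x|)/4}\,\Phi^*,\qquad\text{and so}\quad(1-|x|)\Phi(x)=O(\Phi^*/n).
\end{equation}
In particular, $\Phi^*$ is attained in $W_+$ for large $n$. For $x\in W_+$, the symmetry of $Y$ gives
$$
\E\Big[\frac1{|x-Y|};\,|Y|<\frac14\Big]=\E\Big[\frac{|x|}{x^2-Y^2};\,|Y|<\frac14\Big]=\frac1{|x|}+O\Big(\frac1n\Big).
$$
By (\ref{prob}), (\ref{decay}) and Lemma \ref{potential}(c) with $i=0$, we deduce that
\begin{equation}\label{lebesgue}
\Lambda=\Phi^*\big(1+O(1/n)\big).
\end{equation}

Consider any ordering, and let $\Phi(\pm x^*)=\Phi^*$. Since $|r_i(x^*)r_i(-x^*)|=\prod_{l\le i}|(x^*)^2-y_l^2|\le1$, the mean of the two numbers $1/|r_i(\pm x^*)|$ is at least $1$. Moreover, $\E|Y-y_1|\ge\E|Y|$, because $0$ is a median of $Y$. Averaging $b_n+b_{n-1}$ over the points $\pm x^*$, we obtain
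\begin{equation}\label{lower}
\C^*\ge\Phi^*(1+\E|Y|).
\end{equation}

Now take the ordering described in the statement, so that $y_1,\dots,y_{18}$ are $O(1/n)$. By (\ref{prob}) and (\ref{decay}), for $x\in W_+$,
$$
\sum_{i=0}^{17}b_{n-i}(x)=\Phi(x)\Big(\frac1{|x|}+\frac{\E|Y|}{x^2}+O\Big(\frac1n\Big)\Big)\le\Phi^*\Big(1+\E|Y|+O\Big(\frac1n\Big)\Big).
$$
Outside $W_+$ this sum is at most $18e^{-\gamma n}\Lambda$, by Lemma \ref{potential}(c). The same lemma and (\ref{last}) give, on the whole interval,
$$
\lambda_{n-18}(x)\le O\big(\Phi^*\,\E|r_{18}(Y)|\big)+e^{-\gamma n}\Lambda=O(n^{-9}\Phi^*).
$$
By (\ref{tail}) with $p=18$ and $\rho=n$, we get $\C\le\Phi^*(1+\E|Y|+O(1/n))$. Together with (\ref{absmean}), (\ref{lebesgue}) and (\ref{lower}), this proves the theorem.
\end{proof}

Since $\Lambda\sim2^{n+1}/(en\log n)$ for equidistant nodes \cite{Schonhage}, the best ordering and scaling of the Newton formula give
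$$
\C^*\sim\frac{2^{n+1}}{e\,n\log n},
$$
in place of the value $3^n$ for the increasing order and the bound $7\cdot2^n$ for the inverse central ordering. For these nodes, the conditioning that remains is asymptotically that of the interpolation problem itself.

\end{document}
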